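# Existence of Motions for Multi-Rigid-Body Contact Problems with Coulomb Friction and Semialgebraic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a feasibility-type condition, Pang and Trinkle showed that a system of rigid bodies with all contacts rolling has consistent accelerations at a single instant. We study whether it has a motion. Our results concern 3-dimensional systems with finitely many point contacts, arbitrary positive friction coefficients, semialgebraic data, and inputs analytic in time. We prove that an all-rolling state starts a twice continuously differentiable motion without impacts or chatter. The hypotheses are the Pang–Trinkle condition and the persistence, at nearby configurations, of the internal forces for which that condition is an equality. The second hypothesis cannot be dropped, and there may be no motion given by a power series. When sliding is allowed, the same hypotheses yield either an impact-free motion or a nonconstant inelastic impact of Routh's type. For systems that never support internal forces, we obtain solutions made of a well-ordered sequence of analytic arcs and impacts, continued as long as the state stays bounded. The proofs lift solutions of nonzero degree from finite-dimensional equations to Hardy fields.

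**Key Words.** Rigid-body contact problem, Coulomb friction, Painlevé paradox, complementarity, topological degree, Hardy fields.

## 1 Introduction

A robot planner consults a contact model in order to learn what the bodies will do over an interval of time. The complementarity model of Pang and Trinkle [21] answers a narrower question: which forces and accelerations are consistent at the current instant? Their main theorem says that such forces exist when all contacts are rolling and a feasibility-type condition holds, however large the friction coefficients are. In particular, they exist for every system at rest.

Passing from an instant to an interval is a separate problem. Immediately after the initial time some contacts may slide, and with sliding contacts the instantaneous problem can be unsolvable. This is Painlevé's paradox [10, 19]. Moreover, the instantaneous solutions need not form a convex set, so the usual existence theorems for differential inclusions do not apply.

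For frictionless systems with analytic data, Ballard [6] constructed motions by power series. His results were extended to one particle with friction [7] and to collections of particles [12]. Linear complementarity systems with constant coefficients can be treated by Laplace transforms [17]. Monteiro Marques [20] and Stewart [22] obtained solutions in which the forces are measures, and verified Coulomb's law for certain problems with one contact. In the plane, Baraff [8] interpreted the failure of a pivoting algorithm as an impulse. Whether a state with several 3-dimensional contacts has any continuation is part of the first question posed in the survey [10].

Our objective is to establish such continuations for any finite number of point contacts, with the exact friction cone and no bound on the friction coefficients. We assume throughout that the data are semialgebraic and the inputs analytic. Section 3 shows that every bounded open set on which the instantaneous problem has nonzero degree contains the initial force of a motion. Section 4 proves that all-rolling states start motions, under the condition of [21] and a persistence condition in its borderline case. Section 5 proves, under the same hypotheses, that a general state starts a motion or an impact, and then continues the solution in time when there are no internal forces. The main external tool is the theory of transseries and Hardy fields of Aschenbrenner, van den Dries and van der Hoeven [2, 4].

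## 2 The Contact Model and Its Motions

The configuration $x$ lies on a closed smooth submanifold $\mathcal Q$ of $\mathbb R^m$, and $v\in\mathbb R^n$ is the generalized velocity. Redundant coordinates are allowed, such as an angle together with its sine and cosine. The dynamic equations are

$$\dot x=B(x)v,\qquad M(x)\dot v=f(x,v,\tau(t))+W(x)c. \tag{1}$$

The columns of $B$ are tangent to $\mathcal Q$, the inertia matrix $M$ is symmetric positive definite, and $\tau$ is the input. The wrench matrix $W$ has columns $w_{in},w_{it},w_{io}$ for each contact $i=1,\dots,n_c$. The contact force is $c_i=(c_{in},c_{iT})$, with tangential part $c_{iT}=(c_{it},c_{io})$. The relative velocities $u=W(x)^\top v$ are partitioned in the same way.

Contact $i$ has a gap function $g_i$ with $w_{in}=B^\top\nabla g_i$, so that $\dot g_i=u_{in}$, and a friction coefficient $\mu_i>0$. The contact laws are

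$$g_i\ge0,\qquad c_{in}\ge0,\qquad g_ic_{in}=0, \tag{2}$$

$$|c_{iT}|\le\mu_ic_{in},\qquad \mu_ic_{in}u_{iT}+|u_{iT}|\,c_{iT}=0. \tag{3}$$

Let $\mathcal F$ be the cone defined by the inequalities in (3). Note that (3) implies

$$c_i\cdot u_i=c_{in}\,(u_{in}-\mu_i|u_{iT}|). \tag{4}$$

We fix an initial state $(x_0,v_0)$ with $g(x_0)\ge0$. A subscript $0$ denotes a value at this state and at $t=0$, and we write $u^0=W_0^\top v_0$. Our standing assumption is the following.

**(A1)** Near the initial state, $B,M,W,g$ are $C^1$ and semialgebraic, and $f$ is continuous and semialgebraic. The input $\tau$ is real analytic near $t=0$.

A function is semialgebraic if its graph is a finite Boolean combination of sets given by polynomial inequalities. Nondegenerate point contacts between algebraic surface patches lead to such functions, as do revolute and prismatic joints.

A *motion* from $(x_0,v_0)$ is a solution of (1)–(3) on some interval $(0,\varepsilon]$ with these properties:

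- $x,v,c$ are analytic on $(0,\varepsilon]$, $c$ is integrable, and $(x,v)\to(x_0,v_0)$ as $t\downarrow0$;
- each contact keeps one mode on $(0,\varepsilon]$: open ($g_i>0$), sliding ($g_i=0$, $u_{iT}\ne0$), or rolling ($g_i=0$, $u_{iT}=0$).

Thus a motion has neither impacts nor chatter. It is *regular* if $c$ extends continuously to $t=0$, in which case $x$ is $C^2$ on $[0,\varepsilon]$.

Contacts with $g_i(x_0)>0$ play no role for small $t$. In all local statements we discard them and assume $g(x_0)=0$. Let $\mathcal R=\{i:u_i^0=0\}$ be the set of initially rolling contacts.

### The acceleration problem

By (1), the initial relative accelerations are $a=Ac+b$, where

$$A=W_0^\top M_0^{-1}W_0,\qquad b=W_0^\top M_0^{-1}f_0+\dot W_0^\top v_0,$$

and $\dot W_0$ is the derivative of $W$ at $x_0$ in the direction $B_0v_0$.

We write the contact laws as projection equations, in the manner of [1]. Let $\Lambda\in\{1,\infty\}$ and let $\pi(r)=\min(\max(r,0),\Lambda)$. Let $\Pi(\cdot\,;r)$ be the projection onto the disk of radius $r$ about the origin. Define $\Psi_\Lambda(c,d)$ by its components

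$$c_{in}-\pi(c_{in}-d_{in}),\qquad c_{iT}-\Pi\big(c_{iT}-d_{iT};\,\mu_i\pi(c_{in})\big).$$

This map is continuous, semialgebraic, and Lipschitz in $d$. It vanishes if and only if (3) holds with $d$ in place of $u$ and

$$0\le c_{in}\le\Lambda,\qquad d_{in}>0\Rightarrow c_{in}=0,\qquad d_{in}<0\Rightarrow c_{in}=\Lambda. \tag{5}$$

For $\Lambda=\infty$, (5) is ordinary complementarity. These conditions are unaffected if any $d_{in}$ or $d_{iT}$ is multiplied by a positive number.

Suppose, as in [21], that $u^0_{in}=0$ for all $i$. Let $d(c)$ be the vector $Ac+b$ with its tangential components replaced by $u^0_{iT}$ for $i\notin\mathcal R$. The problem studied in [21] is

$$H(c)\equiv\Psi_\infty(c,d(c))=0. \tag{6}$$

We call it the *acceleration problem*. Along a regular motion, $g_i=a_{in}t^2/2+o(t^2)$ and $u=u^0+ta+o(t)$. Hence the initial force of every regular motion solves (6). The converse is false.

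**Example 1.** Take one contact with $\mu_1=1$ and $B=W=I$. Let the gap be the normal coordinate, and let the system start at rest with $\dot u=Ac+b(t)$, where

$$A=M^{-1}=\begin{bmatrix}1&2&0\\2&5&0\\0&0&1\end{bmatrix},\qquad b(t)=(-t,1,0).$$

Then $c=0$ solves (6). A regular motion with $c(0)=0$ would have $u_{1T}=(t,0)+o(t)$, and so $c_{1t}=-(1+o(1))c_{1n}$. This gives $\ddot g_1=c_{1n}+2c_{1t}-t\le-t$ for small $t$, which contradicts (2).

## 3 From Accelerations to Motions

### Hardy fields and transseries

A *Hardy field* is a field of germs of real functions at $\sigma=+\infty$ that is closed under differentiation. Each element eventually has constant sign, so the field is ordered. The field is *analytic* if its elements are germs of analytic functions.

Let $\mathcal H$ be the Hardy field of germs definable in the real field with exponentiation and restricted analytic functions. It is analytic [15] and contains $\mathbb R$ and $\sigma$. It is closed under $\exp$, and under substitution of convergent germs into functions analytic at their limits. It embeds as an ordered differential field into the field $\mathbb T$ of logarithmic-exponential transseries [13, 14], and we identify it with its image.

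Call $a\in\mathbb T$ *large* if it exceeds every real number. We use only the following facts.

**(F1)** [2, Appendix A] The ordered differential field $\mathbb T$ is real closed, and has an exponential and a logarithm obeying the usual rules. Large elements have positive derivatives. Elements bounded in absolute value by a real number have infinitesimal derivatives. Every element is smaller than some iterated exponential of $\sigma$.

**(F2)** [2, Section 10.5, Chapters 15 and 16] A finite system of differential polynomial equations and inequalities over $\mathbb T$ that is solvable in a pre-$H$-field extension of $\mathbb T$ is solvable in $\mathbb T$.

Here a *pre-$H$-field* is an ordered differential field with a convex valuation ring $\mathcal O$, whose maximal ideal we denote by $\mathfrak m$, such that

$$h>\mathcal O\ \Rightarrow\ h'>0,\qquad\quad h\in\mathcal O,\ \ 0\ne e\in\mathfrak m\ \Rightarrow\ h'\in(e'/e)\,\mathfrak m.$$

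The valuation ring of $\mathbb T$ is the convex hull of $\mathbb R$. Fact (F2) follows from the model completeness and extension theorems of [2], which are summarized in [3].

**(F3)** [4, Corollaries 6 and 7] A finite system of differential polynomial equations and inequalities over $\mathcal H$ is solvable in $\mathbb T$ if and only if it is solvable in an analytic Hardy field containing $\mathcal H$.

Call an ordered differential field $L\supseteq\mathbb T$ *admissible* if $h'\ge0$ whenever $h\in L$ exceeds a large element of $\mathbb T$. This condition is useful because it is convex in the derivation.

**Lemma 1** *A finite system of differential polynomial equations and inequalities over $\mathbb T$ that is solvable in an admissible extension $L$ is solvable in $\mathbb T$.*

**Proof.** Let $\mathcal O$ consist of the $h\in L$ with $|h|<a$ for all large $a\in\mathbb T$. This is a convex subring that meets $\mathbb T$ in its valuation ring. If $h>\mathcal O$, then $h\ge a$ for some large $a$. Thus $(h/\sqrt a)'\ge0$, that is,

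$$h'/h\ \ge\ a'/(2a)\ >\ 0 .$$

Now let $h\in\mathcal O$ and $0\ne e\in\mathfrak m$. The last inequality, applied to $1/|e|$, gives $|e'/e|\ge a'/(2a)$ for some large $a$. Put $\beta=\log\log a$. Since $\beta\pm h>\beta/2$, admissibility gives

$$|h'|\le\beta'=\frac{a'}{a\log a}\le\frac{2}{\log a}\,|e'/e| .$$

Hence $L$ is a pre-$H$-field, and (F2) applies. Q.E.D.

### A convexity property of the derivation

Fix a nonempty compact semialgebraic set $D\subset\mathbb R^N$. We use the same letter for a semialgebraic set and for its extension to a larger real closed field. Put

$$G=\{(y,y'):y\in\mathbb T^N,\ y\in D\}.$$

Let $\mathcal G$ be the family of semialgebraic subsets of $\mathbb T^{2N}$ that contain $G$, with coefficients allowed in $\mathbb T$. It is closed under finite intersections. By the *fibers* of a set of pairs $(y,w)$ we mean its sections at fixed $y$.

Over any real closed field, continuous semialgebraic maps take closed bounded semialgebraic sets to closed bounded sets [9, Section 2.5]. We also use the compactness theorem and Robinson's joint consistency theorem [11]. The latter says that consistent extensions of a complete theory are jointly consistent if their additional symbols are disjoint.

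**Lemma 2** *Every $S\in\mathcal G$ contains a closed bounded set $\Gamma\in\mathcal G$ with convex fibers.*

**Proof.** *Step 1: every $S\in\mathcal G$ contains a closed bounded member of $\mathcal G$.* Let $y_0,y_1,\dots$ be vectors in $K^N$, where $K\supseteq\mathbb T$ is real closed. Evaluate differential polynomials over $\mathbb T$ by substituting $y_j$ for the $j$-th derivative of the indeterminate. Consider the following conditions, for all differential polynomials $P,Q$ and all large $a\in\mathbb T$:

(i) $y_0\in D$, and $|y_j|\le1$ for each $j\ge1$;

(ii) $PQ>aQ^2\ \Rightarrow\ P'Q-PQ'\ge0$;

(iii) $|P|<1\ \Rightarrow\ (P')^2\le|P|$.

Each condition defines a closed semialgebraic set in finitely many coordinates. By (F1), all of them hold for the successive derivatives of any $y\in D$ with entries in $\mathbb T$. For (iii), note that $|P'|=2\sqrt{|P|}\,\big|(\sqrt{|P|})'\big|$.

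Conversely, suppose that all the conditions hold. By (iii), the kernel of the evaluation map is a differential ideal. Hence the field $\mathbb T(y_0,y_1,\dots)$ has a derivation that extends that of $\mathbb T$ and satisfies $y_j'=y_{j+1}$. By (ii), this field is admissible. The condition "$y\in D$ and $(y,y')\notin S$" has no solution in $\mathbb T$, so Lemma 1 gives $(y_0,y_1)\in S$.

By the compactness theorem, finitely many of the conditions, involving $y_0,\dots,y_r$ say, already imply $(y_0,y_1)\in S$. Together with (i) for $j\le r$, they define a closed bounded set. Its projection onto $(y_0,y_1)$ is closed and bounded, contains $G$, and lies in $S$.

*Step 2: every $S\in\mathcal G$ contains the fiberwise convex hull of a member of $\mathcal G$.* Suppose not. By Carathéodory's theorem and compactness, some real closed field $K\supseteq\mathbb T$ contains vectors $y,w_0,\dots,w_N$ and scalars $\lambda_j\ge0$ with sum $1$ such that every $(y,w_j)$ lies in every member of $\mathcal G$, while

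$$\Big(y,\ \sum_j\lambda_jw_j\Big)\notin S. \tag{7}$$

In particular $y\in D$.

Let $\Sigma$ be the complete theory of the ordered field $K$, with a constant for each element. Let $\Sigma_j$ consist of $\Sigma$ and axioms for a new function symbol $\delta_j$. These axioms say that $\delta_j$ is a derivation extending that of $\mathbb T$, that it makes the field admissible, and that $\delta_jy=w_j$.

We claim that $\Sigma_j$ is consistent. Take a finite part of it. Let $r$ list the elements of $K\setminus\mathbb T$ that occur in this part or in $(y,w_j)$. Its sentences from $\Sigma$ amount to a single formula $\varphi(r)$ with parameters in $\mathbb T$. Each tuple $\bar r$ in $\mathbb T$ satisfying $\varphi$ yields a pair $(\bar y,\bar w)$, by substitution for $r$ in $(y,w_j)$. These pairs form a semialgebraic set $Z$ whose extension to $K$ contains $(y,w_j)$. So the complement of $Z$ is not in $\mathcal G$, and $Z$ meets $G$. For the corresponding $\bar r$, the field $\mathbb T$ with its own derivation satisfies the finite part. This proves the claim.

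By joint consistency, some real closed extension of $K$ carries all the derivations $\delta_0,\dots,\delta_N$. Then $\delta=\sum_j\lambda_j\delta_j$ is a derivation that extends that of $\mathbb T$ and makes this field admissible. Since $\delta y=\sum_j\lambda_jw_j$, (7) contradicts Lemma 1.

*Step 3.* Choose $S_1\in\mathcal G$ by Step 2, and then a closed bounded $S_2\subseteq S_1$ in $\mathcal G$ by Step 1. Let $\Gamma$ be the fiberwise convex hull of $S_2$. By Carathéodory's theorem, $\Gamma$ is a polynomial image of a closed bounded semialgebraic set. It therefore has all the required properties. Q.E.D.

### The lifting theorem

A vector function $y(s)$, defined for small $s>0$, is *tame* if the germs of the components of $y(e^{-\sigma})$ lie in one analytic Hardy field containing $\mathcal H$. A tame function is analytic for small $s>0$. Any semialgebraic condition on $(s,y(s))$ either holds for all small $s$ or fails for all small $s$. A bounded tame function has a limit $y(0)$, and $\theta y\to0$, where

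$$\theta=s\,\frac{d}{ds}=-\frac{d}{d\sigma}.$$

Put $\epsilon_0(s)=s$ and $\epsilon_{k+1}=\exp(-1/\epsilon_k)$. By induction, both $\epsilon_{k+1}$ and $d\epsilon_{k+1}/ds$ are $o(\epsilon_k)$ as $s\downarrow0$.

**Theorem 1** *Let $p(s)\to p_0$ as $s\downarrow0$, with the components of $p(e^{-\sigma})$ in $\mathcal H$. Let $D\subset\mathbb R^N$ be compact and semialgebraic, and let $\Phi$ be a continuous semialgebraic map defined near $\{p_0\}\times D\times\{0\}$. The equation*

$$\Phi(p(s),\,y,\,\theta y)=0 \tag{8}$$

*has a tame solution with values in $D$ in each of the following cases.*

*(a) $\Phi$ takes values in $\mathbb R^N$, $D$ is the closure of an open set $\Omega$, and $\deg(\Phi(p_0,\cdot,0),\Omega,0)$ is defined and nonzero. In this case $y(0)\in\Omega$.*

*(b) For every $k$, some tame function with values in $D$ satisfies $|\Phi(p(s),y,\theta y)|\le\epsilon_k(s)$ for small $s$.*

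**Proof.** Choose a real $\rho>0$ such that $\Phi(p,y,w)$ is defined for $|p-p_0|\le\rho$, $y\in D$ and $|w|\le\rho$. In case (a), take $\rho$ so small that in this range

$$|\Phi(p,y,w)-\Phi(p_0,y,0)|<|\Phi(p_0,y,0)|\qquad\text{for }y\in\partial\Omega. \tag{9}$$

Suppose that (8) has no tame solution in $D$, and regard $p$ as a vector over $\mathbb T$. By (F1) and (F3), the set

$$S=\{(y,w): y\in D,\ |w|\le\rho,\ \Phi(p,y,-w)\ne0\}$$

belongs to $\mathcal G$. Take $\Gamma\subseteq S$ as in Lemma 2. Its fibers over $D$ are nonempty because it contains $G$.

In case (b), the function $|\Phi(p,y,-w)|$ attains a positive minimum on $\Gamma$. By (F1), this minimum exceeds $\epsilon_k(e^{-\sigma})$ for some $k$. The $k$-th inequality in (b) then has no solution in $\mathbb T$, which contradicts (F3).

In case (a), we first prove a statement over the reals. Let $\bar p$ be real with $|\bar p-p_0|\le\rho$. Let $\bar\Gamma\subseteq D\times\{|w|\le\rho\}$ be compact, with nonempty convex fibers over $D$. We claim that $\Phi(\bar p,y,-w)$ vanishes somewhere on $\bar\Gamma$.

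By Cellina's approximate selection theorem [5, Chapter 1], there are continuous maps $h_k:D\to\{|w|\le\rho\}$ whose graphs lie within $1/k$ of $\bar\Gamma$. By (9), the map $y\mapsto\Phi(\bar p,y,-h_k(y))$ has nonzero degree on $\Omega$, and so has a zero $y_k$. A limit point of $(y_k,h_k(y_k))$ proves the claim.

Now let $\bar\Gamma$ range over the sets obtained by varying the coefficients in a formula for $\Gamma$. The claim becomes a first-order sentence about the ordered field $\mathbb R$. By Tarski's transfer principle [9], it holds in $\mathbb T$. This contradicts $\Gamma\subseteq S$.

Finally, a tame solution in $D$ satisfies $\Phi(p_0,y(0),0)=0$. In case (a) this forces $y(0)\in\Omega$. Q.E.D.

For one unknown and polynomial $\Phi$, part (a) comes down to the differential intermediate value theorem, due to van der Hoeven [18] for transseries and proved for Hardy fields in [4].

### Realization of solutions of the acceleration problem

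**Theorem 2** *Assume (A1) and $u_{in}^0=0$ for all $i$. If $\Omega$ is a bounded open set on which $\deg(H,\Omega,0)$ is defined and nonzero, then there is a regular motion with $c(0)\in\Omega$.*

**Proof.** By excision we may take $\Omega$ to be a finite union of balls. Put $s=t$, $x=x_0+t\xi$ and $v=v_0+t\alpha$. Define

$$U(t,\xi,\alpha)=\frac{W(x)^\top v-u^0}{t}\quad(t\ne0),\qquad U(0,\xi,\alpha)=W_0^\top\alpha+(DW(x_0)\xi)^\top v_0 .$$

This function is semialgebraic, and it is continuous because $W$ is $C^1$. Let $d$ be $U$ with its tangential components replaced by $u^0_{iT}+tU_{iT}$ for $i\notin\mathcal R$. Consider the system

$$\begin{aligned}
\xi+\theta\xi-B(x)v&=0,\\
\alpha+\theta\alpha-M(x)^{-1}\big(f(x,v,\tau)+W(x)c\big)&=0,\\
\Psi_\infty(c,d)&=0 .
\end{aligned}\tag{10}$$

It has the form (8), with $y=(\xi,\alpha,c)$ and $p=(t,\tau(t))$.

At $t=0$ and $\theta y=0$, the first two blocks are

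$$\xi-B_0v_0\qquad\text{and}\qquad\alpha-M_0^{-1}(f_0+W_0c).$$

Where they vanish, $U=Ac+b$ and the third block equals $H(c)$. Use these two blocks as a new coordinate $\zeta$ in place of $(\xi,\alpha)$. This affine change has determinant one. Scaling $\zeta$ to zero inside the third block is a homotopy to $(\zeta,H(c))$ that does not move the zeros. Hence the degree on $\{|\zeta|<1\}\times\Omega$ is $\deg(H,\Omega,0)$.

Theorem 1(a) gives a bounded tame solution of (10) with $c(0)\in\Omega$. For $t>0$, the first two blocks are (1), and the third is equivalent to $\Psi_\infty(c,u)=0$. This gives (3) and $u_{in}\ge0$.

By tameness, for small $t$ either $u_{in}\equiv0$ or $u_{in}>0$. In the first case $g_i\equiv0$. In the second case $g_i>0$ and $c_i=0$. So (2) holds. Likewise, $u_{iT}$ vanishes either identically or nowhere for small $t>0$, so the modes are constant. Q.E.D.

In particular, every solution of (6) near which $H$ is one-to-one is the initial force of a regular motion, since its local degree is $\pm1$.

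## 4 The All-Rolling Case

When contacts are redundant, the solutions of (6) may form an unbounded set, and Theorem 2 need not apply. The cause is the cone of *internal forces*

$$\mathcal F_{\mathcal R}=\{c\in\mathcal F:\ W_0c=0,\ \ c_i=0\text{ for }i\notin\mathcal R\}.$$

On this cone, $b\cdot c=v_0^\top\dot W_0c$. We say that $c\in\mathcal F_{\mathcal R}$ *persists* if there is a function $\tilde c(x)$, defined for $x\in\mathcal Q$ near $x_0$ and continuous at $x_0$, such that

$$\tilde c(x_0)=c,\qquad W(x)\tilde c(x)=0,\qquad \tilde c_i(x)=0\ \text{ whenever } c_i=0 .$$

Our second assumption is the following.

**(A2)** Every $c\in\mathcal F_{\mathcal R}$ satisfies $b\cdot c\ge0$, and those with $b\cdot c=0$ persist.

When all contacts are rolling, the first half of (A2) is exactly condition (35) of [21].

### A problem with capped forces

In this subsection $u^0$ is arbitrary, since the results are used again in Section 5. We cap the normal forces and permit penetration at a contact whose force reaches the cap.

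A *clock* is one of the functions $\eta(s)=s/k$ or $\eta(s)=\epsilon_k(s)$, for an integer $k\ge1$. From now on a prime denotes $d/ds$. The *capped problem* is

$$x'=\eta'B(x)v,\qquad M(x)v'=\eta'f(x,v,\tau(\eta))+W(x)z,\qquad \Psi_1(z,u)=0, \tag{11}$$

where $u=W(x)^\top v$. In physical time $t=\eta(s)$, the contact force is $c=z/\eta'$ and the cap is $1/\eta'$.

A *capped solution* is a solution of (11) for small $s>0$ with $x=x_0+s\xi$ and $v=v_0+s\alpha$, where $(\xi,\alpha,z)$ is bounded and tame. It satisfies

$$\xi(0)=\eta'(0)B_0v_0,\qquad \alpha(0)=M_0^{-1}\big(\eta'(0)f_0+W_0z(0)\big). \tag{12}$$

We call it *penetrating* if some $u_{jn}$ is negative for all small $s>0$.

**Proposition 1** *Under (A1), every clock has a capped solution. A capped solution that is not penetrating defines a motion, which is regular if $\eta=s/k$.*

**Proof.** Write (11) in the form (8), as in (10), with $p=(s,\eta',\tau(\eta))$. At $s=0$ and $\theta y=0$, the first two blocks are the equations (12), and the third is $\Psi_1(z,u^0)$. The last map differs from $z$ by a bounded function, so it has degree one on a large ball. The change of coordinates used for Theorem 2 shows that Theorem 1(a) applies.

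If the solution is not penetrating, then by tameness each $u_{in}$ is identically zero or positive for small $s$. As before, (1)–(3) and the constancy of the modes follow for $t=\eta(s)$ and $c=z/\eta'$. The clock is analytic with $\eta'>0$ for $s>0$, and $\int|c|\,dt=\int|z|\,ds<\infty$. If $\eta=s/k$, then $c=kz$ has a limit at $0$. Q.E.D.

The next lemma says that the forces of a penetrating solution cannot nearly cancel. Its proof adapts the normalization argument of [21, Theorem 5].

**Lemma 3** *Under (A1) and (A2), there is $\kappa>0$ such that $|W_0z(0)|\ge\kappa$ for every penetrating capped solution, whatever the clock.*

**Proof.** Suppose not. Then there is a sequence of capped solutions, all penetrating at the same contact $j$, whose values $z(0)$ converge to some $z^*$ with $W_0z^*=0$. By (5), $z^*_{jn}=1$. By continuity, $\Psi_1(z^*,u^0)=0$.

Let $I=\{i:z^*_{in}>0\}$. For $i\in I$ we have $u^0_{in}\le0$. Since $z^*\cdot u^0=v_0\cdot W_0z^*=0$, identity (4) shows that $u_i^0=0$ for $i\in I$. Thus $z^*\in\mathcal F_{\mathcal R}$.

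Fix one solution so far along the sequence that, for all $i\in I$,

$$z_{in}(0)>0,\qquad\left|\frac{z_{iT}(0)}{z_{in}(0)}-\frac{z^*_{iT}}{z^*_{in}}\right|<\mu_i . \tag{13}$$

Let $\tilde z(s)$ be any function that vanishes outside the contacts in $I$ and tends to $z^*$ as $s\downarrow0$. We claim that

$$\tilde z(s)\cdot u(s)<0\qquad\text{for small }s>0. \tag{14}$$

Indeed, let $i\in I$ and let $s$ be small. Then $z_{in}(s)>0$, so $u_{in}\le0$, and the inequality is strict for $i=j$. If $u_{iT}\neq0$, then $z_{iT}/z_{in}=-\mu_iu_{iT}/|u_{iT}|$. By (13), the vector $\tilde z_{iT}/\tilde z_{in}$ lies within $\mu_i$ of this one. Hence $\tilde z_{iT}\cdot u_{iT}\le0$. Summing over $I$ gives (14).

First take $\tilde z=z^*$. By (11), $x-x_0=\eta(s)\,(B_0v_0+o(1))$. Therefore

$$z^*\cdot u=v^\top(W(x)-W_0)z^*=\eta(s)\,\big(b\cdot z^*+o(1)\big),$$

and (14) yields $b\cdot z^*\le0$. By (A2), $z^*$ persists.

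Since $B$ is tangent to $\mathcal Q$, the curve $x(s)$ stays on $\mathcal Q$. We may therefore take $\tilde z(s)=\tilde c(x(s))$. Then $\tilde z\cdot u=v^\top W(x)\tilde c(x)=0$, which contradicts (14). Q.E.D.

### Existence results

**Theorem 3** *Under (A1) and (A2), every state in which all contacts are rolling starts a regular motion.*

**Proof.** Take a capped solution for each clock $\eta=s/k$. Since $u^0=0$, (12) gives

$$u(s)/s\ \to\ Az(0)+b/k .$$

By (4) and (5), $z\cdot u\le0$. Consequently

$$(W_0z(0))^\top M_0^{-1}(W_0z(0))=z(0)^\top Az(0)\le-\,b\cdot z(0)/k .$$

The vectors $z(0)$ are bounded independently of $k$, so $W_0z(0)\to0$ as $k\to\infty$. By Lemma 3, the solution is not penetrating for large $k$. Proposition 1 completes the proof. Q.E.D.

For a set $I$ of contacts, let $W_I$ consist of the corresponding columns of $W$.

**Corollary 1** *Under (A1), an all-rolling state starts a regular motion in each of the following cases:*

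*(a) $b\cdot c>0$ for all nonzero $c\in\mathcal F_{\mathcal R}$, which includes the case $\mathcal F_{\mathcal R}=\{0\}$;*

*(b) each $W_I(x)$ has constant rank on $\mathcal Q$ near $x_0$;*

*(c) the system is one rigid body touching fixed supports at distinct points, no three of which are collinear.*

**Proof.** In case (a), (A2) is immediate.

In case (b), let $c\in\mathcal F_{\mathcal R}$ and $I=\{i:c_i\ne0\}$. The orthogonal projection onto the null space of $W_I(x)$ is continuous in $x$, so $c$ persists. Let $x_t$ be a curve in $\mathcal Q$ leaving $x_0$ with velocity $B_0v_0$. Then

$$v_0^\top(W(x_t)-W_0)\,\tilde c(x_t)=-u^0\cdot\tilde c(x_t)=0 .$$

Dividing by $t$ and letting $t\downarrow0$ gives $b\cdot c=0$. Thus (A2) holds.

In case (c), $W_I$ maps forces at the points of $I$ to their resultant force and moment. Near $x_0$ its rank is $3$, $5$ or $6$ according as $I$ has one, two or more elements. So (b) applies. Q.E.D.

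Case (c) covers a workpiece released in a fixture, including fixtures in which friction can wedge the part.

### Limits of the result

The persistence requirement cannot be removed from Theorem 3, even at rest and with linearly independent contact normals.

**Example 2.** Let $x\in\mathbb R^3$, $B=M=I$, $f=(0,0,1)$ and $\mu_1=\mu_2=1$. Put

$$g_1=x_1-x_3^2,\qquad g_2=x_2-x_3^2,\qquad u_{1T}=(\dot x_2,0),\qquad u_{2T}=(\dot x_1,0).$$

This describes a particle in a right-angled corner whose walls are driven by a mechanism at dead center. Start at rest at the origin. Then $b\cdot c=0$ on $\mathcal F_{\mathcal R}$, so the condition of [21] holds, and $c=0$ solves (6). The dynamic equations are

$$\ddot x_1=c_{1n}+c_{2t},\qquad \ddot x_2=c_{2n}+c_{1t},\qquad \ddot x_3=1-2x_3(c_{1n}+c_{2n}).$$

Suppose that a motion exists. The last equation shows that $x_3\not\equiv0$. Since $x_2\ge x_3^2$, contact 1 can neither roll nor slide with $\dot x_2<0$. It is therefore open or slides with $\dot x_2>0$, and in both cases $c_{1n}+c_{1t}=0$. In the same way, $c_{2n}+c_{2t}=0$. Hence $x_1+x_2\equiv0$, which contradicts $x_1+x_2\ge2x_3^2$.

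The next example shows that $C^2$ cannot be improved to $C^3$ in Theorem 3. In particular, the motion cannot in general be constructed as a power series in $t$.

**Example 3.** Use the setting of Example 1 with two contacts and $\mu_1=\mu_2=1$. Let $b_1(t)=(-1,2,0)$ and $b_2(t)=(-t,1,0)$. Let $A$ be the identity matrix, except that its block on the components $(1o,2n,2t)$ is the positive definite matrix

$$\begin{bmatrix}1&1&6\\1&2&4\\6&4&41\end{bmatrix}.$$

Write $(p,\lambda,q)=(c_{1o},c_{2n},c_{2t})$.

We first show that (6) has only one solution. Any solution has $c_{1n}=1$ and $c_{2o}=0$. The inequality $pa_{1o}+\lambda a_{2n}+qa_{2t}\le0$ reads

$$(p+\lambda+6q)^2+(\lambda-2q)^2+q^2+q\le0 .$$

Thus $-\lambda\le q\le0$ and $(\lambda-2q)^2\le|q|\le(\lambda-2q)/3$. So the number $r=\lambda+6q$ satisfies $|r|\le3(\lambda-2q)\le1$.

Since $a_{1T}=c_{1T}+(2,r)$, Coulomb's law gives $p=-\gamma r$, where $\gamma=(4+r^2)^{-1/2}\in[1/\sqrt5,\,1/2]$. Then

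$$a_{2n}=(2-\gamma)\lambda+(4-6\gamma)q\ \ge\ (5\gamma-2)\lambda\ \ge\ (\sqrt5-2)\lambda .$$

Complementarity forces $\lambda=0$. Hence $c_1=(1,-1,0)$, $c_2=0$, and $a_1=a_2=(0,1,0)$.

A regular motion exists by Corollary 1(a). Suppose that its forces were differentiable at $0$, with $p=p_1t+o(t)$ and $\lambda=\lambda_1t+o(t)$, where $\lambda_1\ge0$. Then $q=-\lambda_1t+o(t)$ and $u_{1o}=(p_1-5\lambda_1)t^2/2+o(t^2)$. Coulomb's law at contact 1 gives $p_1=-(p_1-5\lambda_1)/2$, so $p_1=5\lambda_1/3$. It follows that

$$\ddot g_2=p+2\lambda+4q-t=-(1+\lambda_1/3)\,t+o(t),$$

which contradicts (2). Thus no motion is $C^3$ at $t=0$.

## 5 The Rolling-Sliding Case

With sliding contacts there may be no motion, and the classical remedy is to let the velocity jump although no collision has occurred [10]. We now show that, under (A1) and (A2), this remedy is available whenever it is needed.

We use Routh's description of inelastic impact, in the multi-contact form of Halm and Posa [16], and we allow it to operate when no contact is approaching. An *impact process* from $(x_0,v_0)$ is a Lipschitz curve $v:[0,\ell]\to\mathbb R^n$, with $\ell>0$ and $v(0)=v_0$, for which there is a measurable $z$ such that almost everywhere

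$$M_0v'=W_0z,\qquad \sum_iz_{in}=1,\qquad z_{in}u_{in}\le0,\qquad (z,u)\text{ satisfies (3)}. \tag{15}$$

Here $u=W_0^\top v$. The configuration is frozen, the parameter is the accumulated normal impulse, and separating contacts receive no impulse. By (4), the kinetic energy has derivative $z\cdot u\le0$. We call $\ell$ the length of the process.

**Theorem 4** *Assume (A1) and (A2), with $u^0$ arbitrary. Then a motion or a nonconstant impact process starts from $(x_0,v_0)$.*

**Proof.** Suppose that there is no motion. By Proposition 1, each clock $\eta=\epsilon_{k+1}$ has a penetrating capped solution. By (12) and Lemma 3, its components $(\alpha,z)$ lie, for small $s$, in the compact set

$$D=\{(\alpha,z):\ |\alpha|\le\rho,\ |z|\le\rho,\ |W_0z|\ge\kappa/2\},$$

where $\rho$ and $\kappa$ do not depend on $k$. Consider the system

$$\alpha+\theta\alpha-M_0^{-1}W_0z=0,\qquad \Psi_1\big(z,\,W_0^\top(v_0+s\alpha)\big)=0. \tag{16}$$

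It is obtained from the last two equations of (11) by deleting the term $\eta'f$ and replacing $x$ by $x_0$.

We have $x-x_0=O(\eta)$. The maps $M^{-1}$ and $W$ are Lipschitz near $x_0$, and $\Psi_1$ is Lipschitz in its second argument. Hence the capped solution satisfies (16) up to an error $O(\eta+\eta')=o(\epsilon_k)$. As $k$ is arbitrary, Theorem 1(b) provides an exact tame solution of (16) with values in $D$.

For this solution, $v=v_0+s\alpha$ satisfies $M_0v'=W_0z\ne0$ and $\Psi_1(z,u)=0$. The sum $\sum_iz_{in}$ is bounded, and it is bounded away from zero because $z\in\mathcal F$ and $|W_0z|\ge\kappa/2$. Reparametrizing by its integral gives (15). Q.E.D.

The two alternatives need not exclude each other. The forces of the motion in Theorem 4 are integrable, but we do not assert that they are bounded.

### Continuation in time

Call a configuration $x$ with $g(x)\ge0$ *unjammed* if $W(x)c\neq0$ for every nonzero $c\in\mathcal F$ supported on the contacts with $g_i(x)=0$. At such a configuration $\mathcal F_{\mathcal R}=\{0\}$ for every velocity, so (A2) holds. The following lemma is a variant of the termination theorem of [16].

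**Lemma 4** *If $x_0$ is unjammed and some impact process starts from $(x_0,v_0)$, then there is one from whose endpoint no impact process starts.*

**Proof.** For fixed $v$, the vectors $z$ allowed by the last three conditions in (15) form a compact convex set. These sets are uniformly bounded, and their graph is closed. By the convergence theorem for differential inclusions [5, Chapter 1], a uniform limit of impact processes is an impact process.

Suppose that processes from $v_0$ had unbounded lengths. They would contain unit intervals on which the loss of kinetic energy tends to zero. By the Arzelà–Ascoli theorem, there would be a process on $[0,1]$ with constant energy.

For that process, (4) shows that almost everywhere $z_i\ne0$ implies $u_i=0$. Also $u_i'=0$ almost everywhere on the set where $u_i=0$. Hence $z^\top Az=z\cdot u'=0$, so $W_0z=0$ almost everywhere. This is impossible at an unjammed configuration.

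The lengths are therefore bounded, and by the same compactness their supremum is attained. No process starts from the end of a longest one, since the two could be joined. Q.E.D.

**Theorem 5** *Suppose that (A1) holds at every state and every time $t\ge0$, and that every configuration with $g\ge0$ is unjammed. Let an initial state with $g(x_0)\ge0$ be given. Then there are $t_\infty\in(0,\infty]$, a relatively closed well-ordered set $E\subset[0,t_\infty)$ with $0\in E$ and $\sup E=t_\infty$, and a trajectory with $x(0)=x_0$ and $v(0-)=v_0$ such that:*

*(a) $x$ is continuous and $v$ has locally bounded variation on $[0,t_\infty)$;*

*(b) from each element of $E$ to the next, the trajectory is a motion;*

*(c) at $t\in E$, the velocity jumps only if no motion starts from $(x(t),v(t-))$, and $v(t+)$ is then the endpoint of an impact process from that state;*

*(d) if $t_\infty<\infty$, then $(x,v)$ is unbounded on $[0,t_\infty)$.*

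**Proof.** We construct the elements $t_\beta$ of $E$ by transfinite induction, starting from $t_0=0$. Throughout, the total contact impulse up to $t_\beta$ is finite, and $v$ changes by the integral of its acceleration plus the sum of its jumps.

Suppose that the state at $t_\beta$ is given. If no motion starts from it, Theorem 4 and Lemma 4 provide an impact process from whose endpoint no process starts. By Theorem 4 again, a motion starts from that endpoint. In either case we follow a motion up to some time $t_{\beta+1}>t_\beta$.

At a limit ordinal, let $t^*$ be the supremum of the earlier times. If $t^*=\infty$ or the state is unbounded on $[0,t^*)$, we stop and put $t_\infty=t^*$. Otherwise $x$ is Lipschitz and converges to some $x^*\in\mathcal Q$ with $g(x^*)\ge0$. Near $t^*$, only contacts that are closed at $x^*$ can carry force.

Consider the forces $c\in\mathcal F$ supported on these contacts with $\sum_ic_{in}=1$. Their images under $M(x^*)^{-1}W(x^*)$ form a compact convex set, which misses the origin because $x^*$ is unjammed. By separation and continuity, there is a vector $e$ such that

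$$e\cdot M(x)^{-1}W(x)c\ \ge\ \sum_ic_{in}$$

for all $x$ near $x^*$ and all $c\in\mathcal F$ supported on these contacts.

Both $e\cdot v$ and $M^{-1}f$ are bounded on $[0,t^*)$. Integrating the inequality along the motions and impact processes near $t^*$ shows that the total normal impulse before $t^*$ is finite. By (3), so is the total contact impulse. Thus $v$ has bounded variation and a limit at $t^*$, and the induction continues from there.

The times increase strictly, so the construction stops at a countable ordinal. Q.E.D.

Since $E$ is well ordered, events may accumulate before an instant, but every instant is followed by an interval free of impacts and mode changes.

## 6 Concluding Remarks

For systems with finitely many point contacts, semialgebraic data and analytic inputs, we have passed from the instantaneous existence theorem of [21] to the existence of motions. In the all-rolling case, the only further hypothesis is the persistence of borderline internal forces, and Example 2 shows that it cannot be omitted. Under the same hypotheses, Theorem 4 gives a counterpart for 3-dimensional motions of Baraff's alternative between forces and impulses [8].

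Compared with [7, 12], our results allow several frictional contacts to be coupled through the inertia of rigid bodies. Example 3 shows that power series no longer suffice in that setting. Those papers also prove uniqueness, which we do not claim. Compared with the measure solutions of [20, 22], the trajectories of Theorem 5 obey Coulomb's law at any number of contacts, pointwise between events and incrementally during impacts.

Three questions are not settled here. The first is whether semialgebraic geometry can be replaced by arbitrary analytic geometry. The second is which of the motions are limits of compliant models. The third is how to compute them, since the proof of Lemma 2 gives neither an efficient algorithm nor a lower bound on the duration of a motion.
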